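\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, enumitem, geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{When Half as Many Moments Are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How small a risk can the first $2m$ moments of a sample sum guarantee? For a proportion estimated within $\pm\epsilon$ from a large number $n$ of trials, Jennings-Shaffer, Skinner and Waymire found that Chebyshev's inequality does best at moment order about $4\tn$, where $\tn=n\epsilon^2$. We allow any argument that uses only $2m$-wise independence. For $m\le\tn-\frac12$ we determine exactly the best bound that depends only on $m$ and $\tn$. For one-sided deviations of bounded summands with arbitrary laws, it is $1/\sum_{j\le m}H_j(2\sqrt{\tn})^2/j!$, where the $H_j$ are Hermite polynomials. For two-sided deviations of Bernoulli trials with a common parameter, and for sums of vectors with random signs, one keeps only the terms with $m-j$ even. Suitably dependent fair coins approach both bounds. It follows that, as $\tn\to\infty$, the least order of independence that guarantees Hoeffding's bound is $2\tn-\frac12\tn^{1/3}(\log\tn)^{2/3}+O(\tn^{1/3})$.
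\end{abstract}
\maketitle

\section{Introduction}

How much is lost by estimating a risk from one moment at a time? Let $X_1,\dots,X_n$ be Bernoulli trials with parameter $p$, and put $S_n(p)=\sum_{l=1}^n(X_l-p)$. A poll with margin $\epsilon=0.05$ and confidence $95\%$ needs $2000$ respondents according to the second moment, and $775$ according to the fourth. Starting from this observation of Bhattacharya, Jennings-Shaffer, Skinner and Waymire (2017) sought the best moment order. Their answer is expressed through the effective sample size $\tn=n\epsilon^2$. As $n\to\infty$ with $\tn$ fixed, the Chebyshev bound of order $2m$ tends to $(2m-1)!!/t^{2m}$, where $t=2\sqrt{\tn}$. This is least near $2m=4\tn$. For large $\tn$ the minimum is about $\sqrt2e^{-2\tn}$, a constant multiple of the bound $2e^{-2\tn}$ of Hoeffding (1963).

Can fewer moments do the same work? A calculation with moments up to order $k$ uses only that the sample is {\it $k$-wise independent}, meaning that every subfamily of at most $k$ variables is independent. So no such calculation can beat the largest risk among $k$-wise independent samples. Parts $(a)$--$(c)$ of the theorem below bound this risk, and the examples of part $(d)$ show that the bounds cannot be lowered. Define the Hermite polynomials by $H_0=1$, $H_1=t$, $H_{j+1}=tH_j-jH_{j-1}$, and put
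\[
u_j=\frac{H_j(t)^2}{j!},\qquad K_m(t)=\sum_{j=0}^m u_j,\qquad J_m(t)=\sum_{\substack{0\le j\le m\\ m-j\ \mathrm{even}}}u_j .
\]

\begin{theorem}\label{main}
Let $m\ge1$ and $t\ge\sqrt{4m+2}$.
\begin{enumerate}[label=$(\alph*)$]
\item Let $X_1,\dots,X_n$ be $2m$-wise independent, with $X_l$ taking values in an interval of length $2s_l>0$, where $\sum_l s_l^2=1$. Then
\[
P\Big(\sum_{l=1}^n(X_l-\E X_l)\ge t\Big)\le\frac1{K_m(t)}.
\]
\item For all $n$ and $p$, and all $2m$-wise independent Bernoulli trials with parameter $p$,
\[
P\big(|S_n(p)|\ge t\sqrt n/2\big)\le\frac1{J_m(t)}.
\]
\item If $\xi_1,\dots,\xi_n$ are $2m$-wise independent fair signs, and $x_l\in\mathbb R^d$ satisfy $\sum_l|x_l|^2=1$ in the Euclidean norm, then $P(|\sum_l\xi_lx_l|\ge t)\le1/J_m(t)$.
\item Given $\eta>0$, for all sufficiently large $n$ there are $(2m+1)$-wise independent fair coins with $P(S_n(\frac12)>t\sqrt n/2)\ge(1-\eta)/K_m(t)$. There are also such coins with $P(|S_n(\frac12)|>t\sqrt n/2)\ge(1-\eta)/J_m(t)$.
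\end{enumerate}
\end{theorem}

For fixed $m$ and large $t$, the theorem replaces the constant $(2m-1)!!$ by the optimal constant $m!$. For large $\tn$ it shows that moment order $(2+o(1))\tn$ is necessary and sufficient for what Chebyshev's inequality achieves at order $4\tn$. Corollary \ref{cor} gives the second term of this threshold as well. The question whether $p=\frac12$ maximizes $\E S_n^{2m}(p)$, which limits $m$ in terms of $n$ in the earlier note, does not arise.

Tail bounds under limited independence go back to (Bellare and Rompel, 1994) and (Schmidt et al., 1995). Skorski (2022) found the extremal even moments of order $k$, for a given variance, up to a factor $C^k$. Bun and Steinke (2015) showed that a Hoeffding-type bound at risk $\delta$ needs independence of order $\log(1/\delta)$. For fair coins and even $k$, Derksen et al.\ (2024) compared the moment bound $\sqrt2(k/(et^2))^{k/2}$ with examples of risk at least $\frac13k^{-3/2}(k/(16t^2))^{k/2}$, valid for $t\ge\sqrt k$ and $n\ge9k^3$. These differ by a factor exponential in $k$.

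The quantity $1/K_m(t)$ is itself classical. It is the Chebyshev--Markov--Stieltjes bound for a variable whose first $2m$ moments are exactly standard normal; see (Akhiezer, 1965), and see (Zelen, 1954) and (Li et al., 2026) for fourth moment problems. Benjamini et al.\ (2012) and Peled et al.\ (2011) applied this theory, through Krawtchouk polynomials, to identically distributed $k$-wise independent bits. That is the closest earlier work, and the proofs of $(b)$ and $(d)$ build on its approach. The main difficulty is in $(a)$. There the moments of the sum vary with $n$ unknown laws, and the classical extremal polynomial is not convex for $m\ge2$, so the usual convexity comparisons do not apply.

Some lower bound on $t$ is needed.

\medskip
\noindent{\bf Counterexample to Theorem \ref{main}$(a)$ for small $t$:}
Take $n=1$, $m=3$ and $t=1$. A single fair sign has upper tail $\frac12$, whereas $1/K_3(1)=\frac38$. More generally, Remark \ref{range} shows that the condition $t^2\ge4m+2$ cannot be relaxed by more than $O(m^{1/3})$. We do not determine the exact point at which $(a)$ begins to hold. We also leave open whether the two-sided bound $1/J_m(t)$ extends to all the summands in $(a)$, for which the theorem gives $2/K_m(t)$.

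\section{Proofs and Remarks}

Put $\tn=t^2/4$. We use only that $t>0$ and
\begin{equation}\label{standing}
t-1/t>2\sqrt m,
\end{equation}
which follows from $t^2\ge4m+2$ and implies $m<\tn$. For $0\le j\le\tn$ define
\[
\alpha_0=t,\quad\beta_0=\theta_0=0,\qquad
\beta_j=\frac j{\alpha_{j-1}},\quad\alpha_j=t-\beta_j,\quad\theta_j=\frac{\sqrt{j-1}}j\quad(j\ge1),
\]
so that $\alpha_j=H_{j+1}(t)/H_j(t)$. Set $J_{-1}=0$, and note that $K_m=J_m+J_{m-1}$.

\begin{lemma}\label{ratios}
Let $\varrho(x)=\sqrt{\tn}+\sqrt{\tn-x}$ and $L=\tn^{1/3}$. For $0\le j\le\tn$,
\begin{enumerate}[label=$(\alph*)$]
\item $t/2\le\varrho(j)\le\alpha_j\le\varrho(j-L)$, and $\beta_j$ increases with $j$,
\item $u_{j+1}/u_j=\alpha_j^2/(j+1)$ and $\alpha_ju_j/t=J_j-J_{j-1}$,
\item $\alpha_j/\sqrt m+\beta_j\theta_j\ge2$ if $j<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varrho$ decreases, $\varrho(0)=t$, and $\varrho(x)=t-x/\varrho(x)$. The lower bound and the monotonicity follow by induction. The inductive step for the upper bound requires $j\varrho(j-L)\ge(j-L)\varrho(j-L-1)$. This holds because
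\[
(j-L)\big(\varrho(j-L-1)-\varrho(j-L)\big)\le\frac{\tn}{2\sqrt L}\le L\varrho(j-L).
\]
The first identity in $(b)$ is immediate. It gives $\alpha_ju_j+\alpha_{j-1}u_{j-1}=tu_j$, and hence the second. Part $(c)$ is clear for $j=0$. For $1\le j<m$ we have $\sqrt m\,\theta_j\ge1-j^{-2}$ and $j\alpha_{j-1}\ge t$. Thus $\alpha_j+\sqrt m\,\beta_j\theta_j\ge t-1/(j\alpha_{j-1})\ge t-1/t$, and \eqref{standing} applies.
\end{proof}

For part $(a)$ of the theorem we may assume that each $X_l$ takes finitely many values. Indeed, rounding to a fine grid in its interval preserves $2m$-wise independence and changes the centered sum by a uniformly small amount, while \eqref{standing} is an open condition and $K_m$ is continuous. Write
\[
Y_l=X_l-\E X_l,\quad S=\sum_lY_l,\quad\sigma_l^2=\E Y_l^2,\quad e_l=\sqrt{s_l^2-\sigma_l^2},\quad V=\sum_l\sigma_l^2 .
\]
We may assume $0<V\le1$. Inner products are taken in the finite-dimensional $L^2$ space of functions of the sample.

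For each nonconstant $X_l$, choose an orthonormal basis of the mean zero functions of $X_l$ that contains $Y_l/\sigma_l$. Let $\chi$ denote a product of such basis functions, one for each $l$ in a set $U=U(\chi)$. Let $I(\chi)\subset U$ consist of the indices whose factor is $Y_l/\sigma_l$. We write $\chi+l$ and $\chi-l$ for $\chi$ with this factor inserted or deleted, and $v_\chi$ for $\ip v\chi$. By $2m$-wise independence, the products with $|U|\le m$ are orthonormal. Those with $|U|=j$ span a space $\cH_j$, as in the decomposition of Hoeffding (1948).

For $v\in\cH_j$ with $j<m$, we have $Sv=A^-v+A^0v+A^+v$, with terms in $\cH_{j-1}$, $\cH_j$ and $\cH_{j+1}$. Here
\[
A^-\chi=\sum_{l\in I(\chi)}\sigma_l\,(\chi-l),\qquad
A^0\chi=\sum_{l\in U}b_l\chi,\qquad
A^+\chi=\sum_{l\notin U}Y_l\chi,
\]
and $b_l$ acts on the $l$-th factor by $g\mapsto Y_lg-\E(Y_lg)$. Let $d_l=e_l$ for $l\in I(\chi)$, and $d_l=s_l$ for $l\in U\setminus I(\chi)$. Define diagonal operators by
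\[
C\chi=\Big(\sum_{l\in U}e_l\Big)\chi,\qquad D\chi=\Big(\sum_{l\in U}d_l\Big)\chi .
\]
We use the same letters for their eigenvalues. On $\cH_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CD}
0\le C\le D\le\sqrt j,\qquad C\le\sqrt{j(1-V)}.
\end{equation}

\begin{lemma}\label{blocks}
Let $0\le j<m$, $v\in\cH_j$, $0<\rho\le1$ and $W=V+\rho(1-V)$. Then
\begin{enumerate}[label=$(\alph*)$]
\item $\ip{A^0v}v\le\ip{(C+D)v}v$,
\item $\|A^+v\|\le\|(\sqrt{(j+1)W}-\sqrt\rho\,D)v\|$,
\item $\|A^-v\|\le\sqrt j\,\|(1-\theta_jD)v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c_l$ with $|Y_l-c_l|\le s_l$. Squaring and taking expectations gives $|c_l|\le e_l$. Regard $d_l$ as a diagonal operator on the mean zero functions $g$ of $X_l$. Then
\[
\|(b_l-c_l)g\|^2=\|(Y_l-c_l)g\|^2-\ip{Y_l}g^2\le s_l^2\|g\|^2-\ip{Y_l}g^2=\|d_lg\|^2 .
\]
The operator $b_l$ is symmetric and the square root is operator monotone. So $b_l\le c_l+d_l\le e_l+d_l$, which proves $(a)$.

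Put $w_l=\sigma_l^2+\rho e_l^2$, so that $\sum_lw_l=W$. For a product $\chi$ let
\[
z=\sum_{l\in U}w_l,\qquad\Theta=\sum_{l\in I(\chi)}\frac{\sigma_l^2}{w_l},\qquad y=|U|-\Theta .
\]
Then $y=\sum_{l\in U}y_l$, where $y_l=\rho e_l^2/w_l$ on $I(\chi)$ and $y_l=1$ elsewhere. In both cases $w_ly_l\ge\rho d_l^2$, so $\sqrt{zy}\ge\sqrt\rho\,D$. Consequently, for every $a\ge0$,
\begin{equation}\label{aczel}
(W-z)(a-y)\le\big(\sqrt{Wa}-\sqrt\rho\,D\big)^2 .
\end{equation}
This is trivial if $y\ge a$. Otherwise it follows from $\sqrt{(W-z)(a-y)}+\sqrt{zy}\le\sqrt{Wa}$.

The coefficient of $\chi'$ in $A^+v$ is $\sum_{l\in I(\chi')}\sigma_lv_{\chi'-l}$. Since $\Theta(\chi+l)\le\Theta(\chi)+1$, Cauchy--Schwarz gives
\[
\|A^+v\|^2\le\sum_{\chi'}\Theta(\chi')\sum_{l\in I(\chi')}w_lv_{\chi'-l}^2\le\sum_\chi v_\chi^2\,(W-z)(j+1-y).
\]
Now $(b)$ follows from \eqref{aczel}.

For $(c)$ assume $j\ge1$ and take $\rho=1$, so that $w_l=s_l^2$. The coefficient of $\chi'$ in $A^-v$ is $\sum_{l\notin U(\chi')}\sigma_lv_{\chi'+l}$, with constant variables omitted. Its square is at most $(1-z(\chi'))\sum_{l\notin U(\chi')}\sigma_l^2s_l^{-2}v_{\chi'+l}^2$. Hence
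\[
\|A^-v\|^2\le\sum_\chi v_\chi^2\Big[(1-z)(j-y)+\sum_{l\in I(\chi)}\sigma_l^2\Big].
\]
The inner sum equals $z-\sum_{l\in U}d_l^2$, which is at most $z-D^2/j$. By \eqref{aczel}, the bracket is therefore at most
\[
1+(1-z)(j-1-y)-\frac{D^2}j\le1+(\sqrt{j-1}-D)^2-\frac{D^2}j=j(1-\theta_jD)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{form}
Let $0\le j<m$ and $f=f_0+\dots+f_j$, with $f_i\in\cH_i$ and $f_j\ne0$. Then $\ip{(t-S)f}f>0$, and
\[
\ip{(t-S)f}f\ge r_j\|f_j\|\,\|A^+f_j\|,\qquad\text{where}\quad r_j=\frac{\alpha_j}{\sqrt{j+1}}\,V^{(2j+1-m)/(2m)}.
\]
\end{lemma}

\begin{proof}
Put $F=1-D/\sqrt m$ and $G=1-(C+D)/(2\sqrt m)$. By \eqref{CD}, $0<F\le G\le1$ on $\cH_0,\dots,\cH_j$. For $1\le i\le j$ let $T$ be the map $A^+:\cH_{i-1}\to\cH_i$, whose adjoint is $A^-$. Lemma \ref{blocks} with $\rho=1$, together with operator monotonicity, gives
\[
|T|\le\sqrt i-D\le\sqrt i\,F,\qquad|T^*|\le\sqrt i\,(1-\theta_iD),
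\]
where $|T|=(T^*T)^{1/2}$. The singular value decomposition shows that $\ip{Tg}h^2\le\ip{|T|g}g\ip{|T^*|h}h$. As $\alpha_{i-1}\beta_i=i$, we obtain
\[
2\ip{A^+f_{i-1}}{f_i}\le\alpha_{i-1}\ip{Ff_{i-1}}{f_{i-1}}+\beta_i\ip{(1-\theta_iD)f_i}{f_i}.
\]
On $\cH_i$, $0\le i\le j$, Lemmas \ref{blocks}$(a)$ and \ref{ratios}$(c)$ and the inequality $C\le D$ give
\[
t-A^0-\beta_i(1-\theta_iD)\ge\alpha_i-(2-\beta_i\theta_i)\frac{C+D}2\ge\alpha_iG .
\]
Summing over $i$ and using $G\ge F$, we find
\begin{equation}\label{top}
\ip{(t-S)f}f\ge\alpha_j\ip{Gf_j}{f_j}>0 .
\end{equation}

Normalize $\|f_j\|=1$ and put $\omega=1-V$. Let $\kappa=1-\sqrt{j\omega/m}$. By \eqref{CD}, the eigenvalues on $\cH_j$ satisfy $2G\ge F+\max(F,\kappa)$. It follows that
\[
(2-\kappa)F^2\le2G-\kappa .
\]
Indeed, if $F\le\kappa$ then the left side is at most $F$. If $\kappa\le F\le1$ then it is at most $2F-\kappa$, by convexity and a check of the two endpoints. Multiplying by $\kappa$ gives
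\begin{equation}\label{kant}
(1-j\omega/m)\|Ff_j\|^2\le2\kappa\ip{Gf_j}{f_j}-\kappa^2\le\ip{Gf_j}{f_j}^2 .
\end{equation}
Next let $\tau=(j+1)/m$, and apply Lemma \ref{blocks}$(b)$ with $\rho=\tau V/(1-\tau\omega)$. Then $W=V/(1-\tau\omega)\le1$ and $\rho=\tau W\le1$, so
\begin{equation}\label{raise}
\|A^+f_j\|^2\le\frac{(j+1)V}{1-\tau\omega}\,\|Ff_j\|^2 .
\end{equation}
Finally, $1-a\omega\ge V^a$ for $0\le a\le1$. Using this with $a=j/m$ and $a=\tau$ in \eqref{top}--\eqref{raise} proves the lemma.
\end{proof}

Two facts drive the proof of part $(a)$. First, Lemma \ref{form} forces the increments of a sequence of eigenvalues to grow at least as fast as the products of the $r_j^2$. Second, the powers of $V$ lost at large $j$ have already been gained at small $j$. The eigenvalue step was suggested by the subspace estimates of Davis and Kahan (1970) and by the duality for birth and death chains of Diaconis and Fill (1990), though neither result is used.

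\begin{proof}[Proof (of theorem)]
Let $E=\{S\ge t\}$ have positive probability. Write $\psi_i$ for the projection of a function $\psi$ on $\cH_i$, and $\Pi_j\psi=\psi_0+\dots+\psi_j$. For $0\le j\le m$ define
\[
\lambda_j=\max\{\|\Pi_j\psi\|^2:\ \|\psi\|=1,\ \psi=0\text{ off }E\},
\]
and let $\lambda_{-1}=0$. Then $\lambda_0=P(E)$ and $\lambda_m\le1$.

Fix $j<m$, take a maximizer $\psi$, and put $f=\Pi_j\psi$. The maximizer is an eigenvector of $\mathbf 1_E\Pi_j\mathbf 1_E$, so $f=\lambda_j\psi$ on $E$. Therefore
\[
0\le\lambda_j\E[(S-t)\psi^2]=\ip{(S-t)f}\psi=\ip{(S-t)f}f+\ip{A^+\psi_j}{\psi_{j+1}}.
\]
If $\psi_j\ne0$, Lemma \ref{form} now shows that $A^+\psi_j\ne0$ and that $\|\psi_{j+1}\|\ge r_j\|\psi_j\|$. The last inequality is trivial if $\psi_j=0$. Using $\psi$ as a competitor for $\lambda_{j+1}$ and for $\lambda_{j-1}$, we get
\[
\lambda_{j+1}-\lambda_j\ge\|\psi_{j+1}\|^2\ge r_j^2\|\psi_j\|^2\ge r_j^2(\lambda_j-\lambda_{j-1}).
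\]
For $j\le m$ we have $\prod_{i<j}r_i^2=u_jV^{-j(m-j)/m}\ge u_j$. Adding the increments gives $1\ge\lambda_m\ge P(E)K_m$, which is $(a)$.

For part $(b)$, let $S=2S_n(p)/\sqrt n$ and $\delta=1-2p$. We may assume $0<p<1$ and $n>m$, since otherwise $|S|<t$. Let $Q_0,\dots,Q_m$ be the orthonormal polynomials for $S$. They are the same as for independent trials, namely rescaled Krawtchouk polynomials. Thus (Koekoek et al., 2010; \S9.11)
\[
xQ_j=a_{j+1}Q_{j+1}+\frac{2j\delta}{\sqrt n}Q_j+a_jQ_{j-1},\qquad a_j^2=j\Big(1-\frac{j-1}n\Big)(1-\delta^2).
\]
Put $D_j=j|\delta|/\sqrt n$. The inequality $\sqrt{(1-x^2)(1-y^2)}\le1-xy$ on $[0,1]^2$ gives, for $j<m$,
\[
a_j\le\sqrt j\,(1-\theta_jD_j),\qquad a_{j+1}\le\sqrt{j+1}\,(1-D_j/\sqrt m).
\]
We claim that $Q_{j+1}(x)/Q_j(x)\ge\alpha_j/\sqrt{j+1}$ for $x\ge t$ and $j<m$. By induction and Lemma \ref{ratios}$(c)$,
\[
a_{j+1}\frac{Q_{j+1}(x)}{Q_j(x)}\ge t-2D_j-\beta_j(1-\theta_jD_j)\ge\alpha_j\Big(1-\frac{D_j}{\sqrt m}\Big)\ge\frac{\alpha_ja_{j+1}}{\sqrt{j+1}},
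\]
as claimed. The same argument applies to $(-1)^jQ_j(x)$ for $x\le-t$.

Let $|x|,|y|\ge t$ and $g_j=|Q_j(x)Q_j(y)|$. Then $g_0=1$ and $g_j/g_{j-1}\ge u_j/u_{j-1}\ge1$ for $1\le j\le m$. Hence $g_j\ge u_j$ and $g_j-g_{j-1}\ge u_j-u_{j-1}$. Pairing terms from the top when $xy<0$, we find
\[
(\sgn xy)^m\sum_{j=0}^mQ_j(x)Q_j(y)\ge
\begin{cases}J_m+J_{m-1}&\text{if }xy>0,\\ J_m-J_{m-1}&\text{if }xy<0.\end{cases}
\]
Let $\pi_\pm=P(\pm S\ge t)$ and $\psi=(\sgn S)^m\mathbf 1_{\{|S|\ge t\}}$. Integrate the last inequality over two independent copies of $S$, both restricted to $\{|S|\ge t\}$. With Bessel's inequality this yields
\[
\pi_++\pi_-\ge\sum_{j=0}^m\ip\psi{Q_j(S)}^2\ge J_m(\pi_++\pi_-)^2+J_{m-1}(\pi_+-\pi_-)^2,
\]
and $(b)$ follows.

For part $(c)$, assume the event has positive probability, and work with $\mathbb R^{d+1}$-valued functions. Let
\[
M_l=\begin{pmatrix}0&x_l^{\top}\\x_l&0\end{pmatrix},\qquad S=\sum_l\xi_lM_l,
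\]
and let $\cH_j$ consist of the sums $v=\sum_{|U|=j}v_U\prod_{l\in U}\xi_l$ with vector coefficients. Now $A^0=0$. Since $\sum_lM_l^2\le I$, Cauchy--Schwarz gives $\|A^+v\|^2\le(j+1)\sum_{U,l}|M_lv_U|^2\le(j+1)\|v\|^2$.

Define $\lambda_j$ as before, with $\psi$ ranging over the unit vectors of the spectral subspace where $|S|\ge t$. The first coordinate vector is an eigenvector of the matrix $S^2$ with eigenvalue $|\sum_l\xi_lx_l|^2$. So $\lambda_0\ge P(|\sum_l\xi_lx_l|\ge t)$.

For $j<m$ and a maximizer $\psi$, the function $\phi=\sgn(S)\psi$ is a unit vector in the same subspace. We have $\|\Pi_j\psi\|^2=\lambda_j$ and $\ip{\Pi_j\psi}{S\phi}=\lambda_j\ip\psi{|S|\psi}\ge t\lambda_j$. Put $y_i=\|\phi_i\|$ and omit terms with index $-1$. Cauchy--Schwarz with weights $\beta_i$ and $\alpha_i$ gives
\begin{align*}
t^2\lambda_j\le\|\Pi_jS\phi\|^2&\le\sum_{i=0}^j\big(\sqrt i\,y_{i-1}+\sqrt{i+1}\,y_{i+1}\big)^2\le t\sum_{i=0}^j\big(\alpha_{i-1}y_{i-1}^2+\beta_{i+1}y_{i+1}^2\big)\\
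&=t\Big(t\sum_{i<j}y_i^2+\beta_jy_j^2+\beta_{j+1}y_{j+1}^2\Big)\le t\big(\alpha_{j+1}\lambda_{j-1}+\beta_{j+1}\lambda_{j+1}\big).
\end{align*}
Thus $\lambda_{j+1}-\lambda_j$ is at least $\lambda_j-\lambda_{j-1}$ times $\alpha_{j+1}/\beta_{j+1}=\alpha_{j+1}u_{j+1}/(\alpha_ju_j)$. By Lemma \ref{ratios}$(b)$, $\lambda_j-\lambda_{j-1}\ge\lambda_0(J_j-J_{j-1})$ for $j\le m$. Summing proves $(c)$.

For part $(d)$ we begin with the Radau and Lobatto quadrature measures, constructed as in (Golub, 1973). Index a symmetric tridiagonal matrix from $0$, and take its spectral measure at coordinate $0$. The $r$-th moment of this measure is a sum over closed walks of length $r$ from $0$. For the infinite matrix with zero diagonal and off-diagonal entries $\sqrt1,\sqrt2,\dots$, these are the standard normal moments. Put $h_j=H_j(t)/\sqrt{j!}$.

First keep the coordinates $0,\dots,m$ and change the last diagonal entry to $H_{m+1}(t)/H_m(t)$. Then $(h_0,\dots,h_m)$ is an eigenvector for $t$, so the spectral measure has mass $1/K_m$ at $t$. Alternatively, keep the coordinates $0,\dots,m+1$ and change the last off-diagonal entry to $\sqrt{t\alpha_m}$. Then $(h_0,\dots,h_m,h_m\sqrt{\alpha_m/t})$ is an eigenvector for $t$, of squared length $K_m+\alpha_mu_m/t=2J_m$. This second measure is symmetric, so it has total mass $1/J_m$ on $\{\pm t\}$. Call either measure $\mu$. Closed walks of length at most $2m$ do not use the altered entry, so $\mu$ has normal moments through order $2m$.

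It remains to realize $\mu$ approximately by coins. Let $\gamma$ be the Gauss--Hermite quadrature measure with $2m+2$ atoms, which has normal moments through order $4m+3$. For $0<\eta<1$ form $(1-\eta)\mu+\eta\gamma$, and let $c$ be its moment of order $2m+1$. For large $n$, move each atom outward to the next point of the lattice $\{(2i-n)/\sqrt n:0\le i\le n\}$ that is strictly farther from $0$. Then add mass $|c|n^{-(2m+1)/2}$ at $-\sgn(c)\sqrt n$.

The moments of orders $0,\dots,2m+1$ now tend to the normal moments, as do those of $2S_n(\frac12)/\sqrt n$ for independent coins. Remove the difference by adjusting the weights of the $2m+2$ displaced atoms of $\eta\gamma$. Their Vandermonde matrix has an invertible limit, so the adjustments tend to zero and the weights stay positive. We obtain a law for a count $N\in\{0,\dots,n\}$ with exactly the binomial moments through order $2m+1$, and with the tail required in $(d)$. Given $N$, place $N$ ones uniformly at random among $n$ positions. Any $r\le2m+1$ specified positions all carry ones with probability $\E\binom Nr/\binom nr=2^{-r}$. So these are $(2m+1)$-wise independent fair coins.
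\end{proof}

\begin{remark}\label{range}
Let $\zeta_m$ be the largest zero of $H_m$. The first construction in $(d)$ works for every $t>0$ with $H_m(t)\ne0$. By interlacing, its measure has an atom at or beyond $\zeta_m$. If $t<\zeta_m$, this atom adds to the mass $1/K_m$ at $t$, so the bound in $(a)$ fails for suitable fair coins. Since $\zeta_m^2=4m-O(m^{1/3})$ (Szeg\H{o}, 1975; \S6.32), the range in $(a)$ is optimal up to a term of that order.
\end{remark}

\begin{remark}
The polling example lies below the range of the theorem, but for $m=2$ a direct argument extends $(b)$ to $t^2>3$. With $S=2S_n(p)/\sqrt n$ and $V=4p(1-p)$,
\[
\E S^4=3V^2+V(4-6V)/n\le\max(3V^2,\,4V-3V^2)\le1+2V .
\]
For $c=1-2/(t^2-1)$ this gives $\E(S^2-c)^2\le2+(1-c)^2$. Markov's inequality then yields $P(|S|\ge t)\le2/(2+(t^2-1)^2)=1/J_2(t)$. Hence $717$ respondents suffice in place of $775$. The second construction in $(d)$ still applies, because $\alpha_2>0$. So four or five moments cannot certify $95\%$ confidence for all $n$ at an effective sample size below $(1+\sqrt{38})/4=1.791\ldots$.
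\end{remark}

We now return to the choice of moment order. Let $R_k(\tn)$ be the supremum of $P(|\sum_l(X_l-\E X_l)|\ge n\epsilon)$ over all $n$ and $\epsilon>0$ with $n\epsilon^2=\tn$, and all $k$-wise independent variables with values in $[0,1]$.

\begin{corollary}\label{cor}
Fix $c>0$. As $\tn\to\infty$, the least $k$ for which $R_k(\tn)\le ce^{-2\tn}$ is
\[
2\tn-\tfrac12\,\tn^{1/3}(\log\tn)^{2/3}+O(\tn^{1/3}).
\]
The same holds if the supremum is restricted to fair coins.
\end{corollary}

\begin{proof}
Take $t=2\sqrt{\tn}$. Either supremum is nonincreasing in $k$. By Theorem \ref{main}$(a)$ and $(d)$, it lies between $1/K_m$ and $2/K_m$ when $k\in\{2m,2m+1\}$ and $1\le m\le\tn-\frac12$. So we need only estimate $K_m$.

The Plancherel--Rotach formula at the turning point (Szeg\H{o}, 1975; Theorem 8.22.9(c)) gives $u_j\sim\sqrt{2\pi}\,\mathrm{Ai}(0)^2j^{-1/6}e^{t^2/2}$ as $j\to\infty$ with $t^2-4j$ bounded. Hence $\log u_{\lfloor\tn\rfloor}=2\tn-\frac16\log\tn+O(1)$. Let $L=\tn^{1/3}$. For $j=\tn-x$ with $1\le x\le\sqrt{\tn}$, Lemma \ref{ratios} and the bound $\sqrt{x+L}-\sqrt x\le L/\sqrt x$ give
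\[
\log\frac{u_{j+1}}{u_j}=2\sqrt{x/\tn}+O\big(L/\sqrt{x\tn}\big).
\]
Summing, uniformly for integers $m=\tn-yL$ with $1\le y\le1+\log\tn$,
\begin{equation}\label{um}
\log u_m=2\tn-\tfrac16\log\tn-\tfrac43y^{3/2}+O(\sqrt y).
\end{equation}

Now let $1\le y\le\log\tn$. For $j<m$ we have $u_{j+1}/u_j\ge\varrho(m)^2/\tn\ge1+2/L$, so $K_m\le(1+L/2)u_m$. By \eqref{um}, each $u_j$ with $m-L\le j\le m$ is at least $u_me^{-O(\sqrt y)}$. Therefore
\[
\log K_m=2\tn+\tfrac16\log\tn-\tfrac43y^{3/2}+O(\sqrt y).
\]
The second and third terms cancel at $y_0=\frac14(\log\tn)^{2/3}$. Changing $y$ from $y_0$ by $\pm a$ changes the third term by $\mp(2+o(1))a\sqrt{y_0}$. For a large constant $a$ this dominates both the error term and the constants $\log c$ and $\log2$. So the threshold occurs at $m=\tn-y_0L+O(L)$.
\end{proof}

In practical terms, the corollary amends the earlier rule as follows.

\medskip
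\noindent{\bf Revised Rule of Thumb:} {\it When the effective sample size is large, moments up to about double the effective sample size, used together, already give Hoeffding's bound. No smaller multiple does so for all $n$.}

\section{References}

\begingroup
\parindent=0pt \parskip=5pt

Akhiezer, N.I. (1965), ``The Classical Moment Problem'', Oliver and Boyd, Edinburgh.

Bellare, M. and Rompel, J. (1994), ``Randomness-efficient oblivious sampling'', in Proc.\ 35th FOCS, 276--287.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012), ``On $k$-wise independent distributions and Boolean functions'', arXiv:1201.3261.

Bun, M. and Steinke, T. (2015), ``Weighted polynomial approximations: limits for learning and pseudorandomness'', in APPROX/RANDOM 2015, arXiv:1412.2457.

Davis, C. and Kahan, W.M. (1970), ``The rotation of eigenvectors by a perturbation. III'', SIAM J.\ Numer.\ Anal.\ 7, 1--46.

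Derksen, H., Ivanov, P., Lee, C.H. and Viola, E. (2024), ``Pseudorandomness, symmetry, smoothing: II'', arXiv:2407.12110.

Diaconis, P. and Fill, J.A. (1990), ``Strong stationary times via a new form of duality'', Ann.\ Probab.\ 18, 1483--1522.

Golub, G.H. (1973), ``Some modified matrix eigenvalue problems'', SIAM Review 15, 318--334.

Hoeffding, W. (1948), ``A class of statistics with asymptotically normal distribution'', Ann.\ Math.\ Statist.\ 19, 293--325.

Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables'', J.\ Amer.\ Statist.\ Assoc.\ 58, 13--30.

Jennings-Shaffer, C., Skinner, D.R. and Waymire, E.C. (2017), ``When fourth moments are enough'', arXiv:1711.07288.

Koekoek, R., Lesky, P.A. and Swarttouw, R.F. (2010), ``Hypergeometric Orthogonal Polynomials and Their $q$-Analogues'', Springer, Berlin.

Li, X., Han, A., Jiang, J. and Gao, J. (2026), ``The exact worst-case tail probability under bounded kurtosis'', arXiv:2607.05226.

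Peled, R., Yadin, A. and Yehudayoff, A. (2011), ``The maximal probability that $k$-wise independent bits are all 1'', Random Structures Algorithms 38, 502--525.

Schmidt, J.P., Siegel, A. and Srinivasan, A. (1995), ``Chernoff--Hoeffding bounds for applications with limited independence'', SIAM J.\ Discrete Math.\ 8, 223--250.

Skorski, M. (2022), ``Tight Chernoff-like bounds under limited independence'', in APPROX/RANDOM 2022, arXiv:2209.01587.

Szeg\H{o}, G. (1975), ``Orthogonal Polynomials'', 4th ed., Amer.\ Math.\ Soc., Providence.

Zelen, M. (1954), ``Bounds on a distribution function that are functions of moments to order four'', J.\ Res.\ Nat.\ Bur.\ Standards 53, 377--381.

\endgroup
\end{document}
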